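# The Minimax Price of Bias Correction in the Regression Discontinuity Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust bias-corrected confidence intervals rest on estimators whose limit distribution is centered at every smooth regression function. We determine what this centering costs, for arbitrary estimators, in a sharp regression discontinuity design with Gaussian errors. Suppose the second derivative is bounded. An estimator of the jump that has a centered normal limit at rate $n^{-2/5}$ at one particular piecewise quadratic then has worst-case asymptotic bias at least 1.898 times that of a conventional local-linear estimator with the same variance. Asymptotic median-unbiasedness at that function lengthens the shortest symmetric fixed-length interval with uniformly controlled tails by 13.7%. For a kink the increase is 45%, which takes more than six times the sample to offset. These bounds are sharp. For the jump, the estimator of Calonico, Cattaneo, and Titiunik with the triangular kernel and equal bandwidths is within 1.3% of the bound in length. For every order $p\ge1$, under a bound on the derivative of order $p+1$, we also find the best kernel for their equal-bandwidth estimator of the jump in closed form. For $p=1$, its constant is within $10^{-7}$ of the bound for all estimators.

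**Keywords:** regression discontinuity, bias correction, minimax bounds, optimal kernels, kink designs.

**JEL:** C12, C14, C21.

## 1 Introduction

Inference in the regression discontinuity (RD) design has to deal with smoothing bias. Calonico, Cattaneo, and Titiunik (2012, 2014; henceforth CCT) subtract an estimate of the leading bias from a local polynomial estimator and include its variability in the standard error. The resulting statistic has a centered normal limit at each smooth regression function. Their theory is indexed by the limiting ratio $\alpha$ of the main bandwidth to the pilot bandwidth. When $\alpha=0$ the correction adds no asymptotic variance, so it appears to be free.

This paper shows that, for the polynomial orders used in practice, no correction is free, and it computes the smallest possible cost. The lower bounds assume only that an estimator is asymptotically centered at one piecewise polynomial. The estimator may be nonlinear or randomized, and it may use data-driven bandwidths or resampling. We measure worst-case performance over the smoothness class that corresponds to the uncorrected estimator.

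There are three findings.

1. We obtain the exact trade-off between variance and worst-case bias among centered estimators, for every polynomial order and derivative, in terms of one extremal constant.
2. We evaluate this constant in the local-linear case and bound it in the local-quadratic case. In the local-linear case, centering multiplies the best worst-case bias by about 1.90 for a jump and 1.86 for a kink.
3. For every order $p\ge1$ we find the optimal kernel for CCT's estimator of the jump with $\alpha=1$. Its equivalent kernel is a spline with one knot, at the fraction $p/(2p+2)$ of the bandwidth.

The closest earlier work is Armstrong and Kolesár (2020). They compute the worst-case bias of local polynomials with given kernels, including those of one order higher than the smoothness class requires, and show that the corresponding bias-corrected intervals are inefficient. That calculation leaves open whether a different correction could avoid the loss. Calonico, Cattaneo, and Farrell (2018, 2022) optimize coverage error and length within classes of local polynomial intervals. Cavaliere, Gonçalves, Nielsen, and Zanelli (2026) give a new correction that shortens the interval by up to 17% at a given bandwidth. Our bounds apply whichever correction is used.

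The method builds on the modulus of continuity of Donoho (1994) and Low (1995). See also Armstrong and Kolesár (2018), Imbens and Wager (2019), and Derumigny and Schmidt-Hieber (2023). Without the centering requirement, the extremal problem was solved for Taylor classes by Sacks and Ylvisaker (1978), and for a bounded second derivative by Zhao (1997) and Gao (2018). The latter problem is a version of Fuller's control problem (Zelikin and Borisov (1994)). Optimizing kernels under a restriction on sign changes goes back to Gasser, Müller, and Mammitzsch (1985), Granovsky and Müller (1989), and Cheng, Fan, and Marron (1997). Their criterion is the leading pointwise bias, whereas ours is the worst-case bias at one lower order of smoothness.

Section 2 gives the model and an overview. Section 3 states the bounds, Section 4 the optimal kernel, and Section 5 some numerical comparisons. Section 6 concludes. All proofs are in the appendix.

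## 2 Setup, Motivation and Overview

### 2.1 Model and Estimators

We observe a random sample from
$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,$$
with cutoff zero. Fix integers $0\le\nu\le p$. The parameter is the difference of one-sided derivatives $\tau=\mu_+^{(\nu)}-\mu_-^{(\nu)}$. Thus $\nu=0$ is the sharp RD effect, and $\nu=1$ is the kink (Card, Lee, Pei, and Weber (2015)). Set
$$s=p+1,\qquad r=\frac{2(s-\nu)}{2s+1},\qquad \gamma=\frac{s-\nu}{2\nu+1}=\frac{r}{2(1-r)}.$$
For an estimator $\hat\tau_n$, the normalized error is $E_n=n^{r/2}(\hat\tau_n-\tau)$.

The rest of this section is informal. It takes $p=1$, $\nu=0$, and $|\mu''|\le M$ on each side of the cutoff.

### 2.2 Local-Linear Bias Correction and Its Cost

On one side of the cutoff, and in units of the bandwidth, the bias of the triangular local-linear estimator is $\int\psi\mu''$ with $\psi(t)=-t(1-t)_+^3$. Its worst case is $M\int|\psi|$. This gives the following known result, in which $D$ depends only on $M$, the design density and the error variances.

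**Result 1.** With asymptotic variance $V$ and the best pair of bandwidths, the triangular local-linear estimator has worst-case asymptotic bias $1.152\,D/V^2$.

A linear estimator that is unbiased for quadratics must have $\int\psi=0$. With a large pilot bandwidth, CCT's correction achieves this by adding to $\psi$ a wide, flat lobe of the opposite sign. The lobe adds almost no variance, but it doubles $\int|\psi|$. If the curvature near the cutoff is opposite to the curvature in the rest of the pilot window, the correction has the wrong sign.

### 2.3 A Bound for Every Correction

A better correction can avoid very little of this doubling.

**Result 2.** If $E_n\to_d\mathcal N(0,V)$ at piecewise quadratics, the worst-case asymptotic bias is at least $\Lambda^{bc}D/V^2$, where
$$2.187-10^{-7}\le\Lambda^{bc}\le2.187.$$
The constant $\Lambda^{bc}$ is sharp.

To see why, let $\mu''=-cM$ on one side, with $|c|\le1$. A perturbation $g$ keeps $\mu$ in the class whenever $(c-1)M\le g''\le(c+1)M$. Centering pins down the estimator at $\mu$ for every $c$. The relevant restriction on $g$ is therefore that the *oscillation* of $g''$ be at most $2M$. This is much weaker than $|g''|\le M$.

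## 3 The Price of Bias Correction

### 3.1 Assumptions and Notation

**Assumption 1.**

(a) $X_i$ has a bounded density on $[-1,1]$, continuous at zero with value $f>0$.

(b) $\sigma(\cdot)$ is bounded and bounded away from zero, with one-sided limits $\sigma_\pm$ at zero.

(c) $\varepsilon_i$ is standard normal and independent of $X_i$.

Estimators may use the density, $\sigma(\cdot)$ and the constant $M$ below. The lower bounds therefore hold in any larger model as well.

Let $\mathcal G$ consist of the functions $g=P+R_u$ on $[0,\infty)$, where $P$ is a polynomial of degree at most $p$, $u$ is measurable with $|u|\le1$, and
$$R_u(x)=\int_0^x\frac{(x-t)^p}{p!}u(t)\,dt\quad\text{(Hölder class)}\qquad\text{or}\qquad R_u(x)=\frac{x^s}{s!}u(x)\quad\text{(Taylor class)}.$$
The Hölder class imposes $|g^{(s)}|\le1$. The Taylor class is the one in Cheng, Fan, and Marron (1997). In both, $g^{(\nu)}(0)$ means $P^{(\nu)}(0)$. Results hold for both classes unless one is named.

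The parameter space $\mathcal F(M)$ consists of the functions
$$\mu(x)=Mg_+(x)\quad(x\ge0),\qquad \mu(x)=-(-1)^\nu Mg_-(-x)\quad(x<0),\qquad g_\pm\in\mathcal G .$$
With these signs, $\tau=M\{g_+^{(\nu)}(0)+g_-^{(\nu)}(0)\}$.

Define $\mathcal G^{bc}$ like $\mathcal G$, but allow $P$ to have degree $s$. With $\|\cdot\|$ the norm of $L^2[0,\infty)$, put
$$\omega=\sup\{g^{(\nu)}(0):g\in\mathcal G,\ \|g\|\le1\},\qquad \Lambda=(1-r)r^{2\gamma}\omega^{2\gamma+1}.$$
Define $\omega^{bc}$ and $\Lambda^{bc}$ in the same way from $\mathcal G^{bc}$. The *price of bias correction* is $\kappa=\Lambda^{bc}/\Lambda$. The data generating process enters only through
$$D=Mf^{-\gamma}\Big(\sigma_+^{2\gamma/(\gamma+1)}+\sigma_-^{2\gamma/(\gamma+1)}\Big)^{\gamma+1}.$$

An *equivalent kernel* is a bounded, compactly supported function $k$ on $[0,\infty)$ with $\int k(x)x^jdx=\nu!\,\mathbf 1(j=\nu)$ for $0\le j\le p$. It is *corrected* if also $\int k(x)x^sdx=0$. Set
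$$\mathfrak B(k)=\sup_{g\in\mathcal G}\Big|\int kg-g^{(\nu)}(0)\Big|,\qquad \mathfrak V(k)=\|k\|^2,\qquad I(k)=\mathfrak B(k)\mathfrak V(k)^\gamma .$$
The index $I(k)$ is unchanged by the change of bandwidth $k\mapsto h^{-1-\nu}k(\cdot/h)$. In the Hölder class, $\mathfrak B(k)=\int|\psi|$, where
$$\psi(t)=\int_t^\infty k(x)\frac{(x-t)^p}{p!}\,dx,\qquad k=(-1)^s\psi^{(s)}.$$
The kernel is corrected exactly when $\int\psi=0$.

### 3.2 Lower Bounds and Their Attainment

The first lemma is an instance of the duality in Donoho (1994).

**Lemma 1.** The suprema $\omega$ and $\omega^{bc}$ are finite, positive and attained. Moreover, $\Lambda=\inf I(k)$ over equivalent kernels, $\Lambda^{bc}=\inf I(k)$ over corrected ones, and $1\le\kappa\le2$.

For $\beta\in(0,1/2)$ let $q=\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard normal distribution function. Define
$$\rho_\beta=\inf\Big\{x>0:\ \limsup_{n\to\infty}\sup_{\mu\in\mathcal F(M)}\max\{\mathbb P_\mu[E_n>x],\mathbb P_\mu[E_n<-x]\}\le\beta\Big\}.$$
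This is the normalized half-length of the shortest symmetric fixed-length interval around $\hat\tau_n$ that misses on each side with probability at most $\beta$, uniformly over $\mathcal F(M)$.

**Theorem 1.** Suppose Assumption 1 holds. There is a function $\mu_0\in\mathcal F(M)$, equal to a multiple of $x^s$ on each side of the cutoff, such that the following hold for every sequence of estimators.

**(Q)** Always $\rho_\beta\ge D^{1-r}\omega q^r$. If $\mathbb P_{\mu_0}[E_n\le0]\to1/2$, then
$$\rho_\beta\ge\kappa^{1-r}\,D^{1-r}\omega q^r .$$

**(B)** If $E_n\to_d\mathcal N(0,V)$ under $\mu_0$, with $V>0$, there are $\mu_n\in\mathcal F(M)$ such that
$$\liminf_{n\to\infty}\mathbb P_{\mu_n}[E_n\le x]\ \ge\ \Phi\Big(\frac{x+B}{\sqrt V}\Big)\quad\text{for all }x,\qquad B=\frac{D\Lambda^{bc}}{V^\gamma}.\tag{1}$$

**(F)** In the Hölder class, suppose $E_n\to_d\mathcal N(0,V)$, with the same $V>0$, at every $\mu\in\mathcal F(M)$ that is a polynomial of degree at most $s$ on each side near the cutoff. Then (1) holds along a subsequence with $\mu_n$ equal to one fixed function in $\mathcal F(M)$.

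The first inequality in (Q) is the classical benchmark. Part (B) says that the error lies asymptotically to the left of $\mathcal N(-B,V)$. This is our meaning of "asymptotic bias at least $B$", and it requires no moments of the estimator. Part (F) shows that the bound does not rely on letting the regression function move with $n$, a distinction studied by Brown, Low, and Zhao (1997).

**Theorem 2.** Suppose Assumption 1 holds. For every equivalent kernel $k$ and every $V>0$ there is an estimator, linear in the outcomes and not depending on $M$, with $E_n=B_n(\mu)+Z_n$, where:

**(D)** $Z_n$ does not depend on $\mu$, and $Z_n\to_d\mathcal N(0,V)$.

**(B)** $\sup_{\mu\in\mathcal F(M)}|B_n(\mu)|\to_pD\,I(k)/V^\gamma$. If $k$ is corrected, then $B_n(\mu)\to_p0$ whenever $\mu$ has $s$ continuous derivatives up to the cutoff on each side.

Consequently, none of the constants in Theorem 1 can be increased.

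Centering thus multiplies the best worst-case bias by $\kappa$ and the best length by $\kappa^{1-r}$. Offsetting it takes $\kappa^{1/\gamma}$ times as many observations. These factors do not depend on $M$, $f$, $\sigma_\pm$ or $\beta$.

**Theorem 3.**

**(H)** In the Hölder class, the constants satisfy the bounds in Table 1.

**(T)** In the Taylor class, $\kappa>1$ for all $0\le\nu\le p$.

*Table 1: The Price of Bias Correction in the Hölder Class*

| $(p,\nu)$ | $\Lambda$ | $\Lambda^{bc}$ | Bias $\kappa$ | Length $\kappa^{1-r}$ | Sample size $\kappa^{1/\gamma}$ |
|---|---|---|---|---|---|
| (0,0) | 4/9 | 8/9 | 2 | 1.260 | 2 |
| (1,0) | [1.1514, 1.152] | $[2.187-10^{-7},\,2.187]$ | [1.898, 1.900] | 1.137 | 1.38 |
| (1,1) | [1.2257, 1.2288]† | [7.934, 7.935]† | [1.862, 1.864] | 1.45 | 6.5 |
| (2,0) | ≤ 5.182 | [8.95, 9.10] | ≥ 1.72 | ≥ 1.08 | ≥ 1.19 |
| (2,1) | ≤ 27.42† | ≥ 132† | ≥ 1.68 | ≥ 1.25 | ≥ 2.19 |

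Notes: (i) † marks bounds on the cube of the constant; (ii) single decimals in the last two columns are rounded.

**Remark 1.** Part (B) applies to intervals with the usual critical value, $\hat\tau_n\pm1.96\,n^{-r/2}\hat V^{1/2}$, whenever $\hat V\to_pV$ under $\mu_0$. The alternatives in the proof are contiguous to $\mu_0$. Hence the worst-case probability of missing on one side is asymptotically at least
$$\Phi\big(D\Lambda^{bc}V^{-\gamma-1/2}-1.96\big).$$
Any ceiling on this probability forces the length to be at least a corresponding multiple of $(D\Lambda^{bc})^{1-r}$.

**Remark 2.** For $(p,\nu)=(1,1)$, the function $\mu_0$ is a single parabola across the cutoff. The price in kink designs is therefore paid even if centering is required only for globally smooth regression functions.

## 4 Implementation Issues

Throughout Sections 4 and 5 we use the Hölder class and $\nu=0$.

### 4.1 Choice of Kernel

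With equal bandwidths and a pilot fit of order $s=p+1$, CCT's estimator is the local polynomial estimator of order $s$ (CCT (2012, Remark 3)). For a kernel $K\ge0$, its equivalent kernel $k_K$ is the unique corrected kernel of the form $K$ times a polynomial of degree at most $s$.

Let $\theta=(s-1)/(2s)$. On $[0,1]$ define
$$F(t)=\sum_{j=0}^{s-1}(-1)^j\binom{2s+1}{j}[\theta(1-t)]^{2s+1-j}[(1-\theta)t]^j-(\theta-t)_+^{2s+1},\qquad k^\circ=-\frac{F^{(s+1)}}{F^{(s)}(0)}.\tag{2}$$

**Theorem 4.** Let $p\ge1$ and $\nu=0$, and use the Hölder class.

**(LB)** For every bounded, symmetric, compactly supported $K\ge0$ with $\int K>0$,
$$I(k_K)\ \ge\ I(k^\circ)=\frac{(s+1)^{3s+1}}{2^s(2s+1)^{s+1}\,s!}.$$

**(OK)** The function $k^\circ$ has exactly $s$ zeros $z_1,\dots,z_s$ in $[0,1)$, all simple. The kernel
$$K^\circ(x)=\frac{k^\circ(|x|)}{\prod_{i=1}^s(z_i-|x|)}\,\mathbf 1(|x|\le1),$$
extended by continuity at $\pm z_i$, is bounded, and is positive and continuous on $(-1,1)$. It satisfies $k_{K^\circ}=k^\circ$.

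**Remark 3.** The kernel $K^\circ$ meets Assumption 2 of CCT (2012), so their distribution theory and standard errors apply to it. For $p=1$,
$$k^\circ(x)=\begin{cases}18-162x+336x^2,&0\le x\le1/4,\\[2pt] \tfrac23(8x-5)(1-x),&1/4\le x\le1,\end{cases}$$
with $z_1=(27-\sqrt{57})/112$, $z_2=5/8$ and $I(k^\circ)=2.187$. By Table 1, no other correction improves this constant by more than $10^{-7}$. For $p=2$, the kernel $K^\circ$ is within 0.3% in length of the bound for all estimators.

**Remark 4.** The uncorrected triangular estimator of order $p$ has
$$|\psi(t)|=\frac{t^p(1-t)_+^{p+2}}{p!},\qquad \mathfrak B=\frac{(s+1)!}{(2s+1)!},\qquad \mathfrak V=\frac{2s^2(s+1)}{2s+1}.\tag{3}$$
The ratio of $I(k^\circ)$ to its index is therefore
$$\binom{2s}{s}\Big(\frac{s+1}{2s}\Big)^{2s}.$$
This equals $243/128$ for $p=1$ and $1280/729$ for $p=2$, and it is asymptotic to $e^2/\sqrt{\pi s}$. Since $I(k^\circ)\ge\Lambda$, the index of the uncorrected triangular estimator exceeds $\Lambda$ by an unbounded factor as $p$ grows.

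### 4.2 Choice of Bandwidth Ratio

Take $p=1$, a local-quadratic pilot, the triangular kernel, and $0<\alpha\le1$. The equivalent kernel in CCT (2012, Remark 5) has
$$\psi_\alpha(t)=-t(1-t)_+^3+3\alpha^3t^2(1-\alpha t)_+^3,\qquad \mathfrak V=\tfrac{24}5+12\alpha^3-\tfrac{648}{35}\alpha^5+12\alpha^6.\tag{4}$$
As $\alpha\to0$, $(\mathfrak B,\mathfrak V)\to(1/10,\,24/5)$ and $I\to2.304$. At $\alpha=1$, $(\mathfrak B,\mathfrak V)=(16/729,\,72/7)$ and $I=1024/441$. The two variances differ by a factor of more than two, but the two indices differ by less than 1%.

## 5 Numerical Comparisons

Table 2 evaluates (4). Excess length is $(I/\Lambda^{bc})^{1/5}-1$. It measures the distance to the best centered estimator, in the sense of either Theorem 1(Q) or Remark 1.

*Table 2: CCT's Triangular Estimator Against the Bound, $p=1$*

| $\alpha$ | $\to0$ | 0.3 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|
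| Index $I$ | 2.304 | 2.22 | 2.30 | 2.39 | 2.322 |
| Excess length | 1.0% | 0.3% | 1.0% | 1.8% | 1.2% |

The bound also helps to interpret other corrections. At a boundary point with the triangular kernel, Cavaliere et al. (2026) report a length ratio of 0.84 relative to CCT's interval with $\alpha=1$ and the same bandwidth. Their estimator has a centered normal limit. For bandwidths of order $n^{-1/5}$, balanced across the two sides as in the proof of Theorem 2, Theorem 1(B) shows that its worst-case bias is more than 1.8 times CCT's. If CCT's bandwidth is instead enlarged until the lengths agree, CCT's worst-case bias is at most 6.2% above theirs. This is compatible with their coverage results, which are pointwise in $\mu$.

## 6 Final Remarks

Under a bounded second derivative, nearly all of the worst-case loss of CCT's estimator of the jump comes from the requirement that the limit be centered. Very little comes from the particular way they meet that requirement.

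The results concern worst-case performance at smoothness $p+1$. If a bound on the next derivative is also imposed, bias correction reduces the order of the worst-case bias, and the comparison changes. In the Hölder class we have characterized $\kappa$ for all orders, but we have proved $\kappa>1$ only in the cases of Table 1.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $\mathcal G^*$ be $\mathcal G$ or $\mathcal G^{bc}$, with constants $\omega^*$ and $\Lambda^*$. In the second case, "kernel" means corrected kernel.

Since $|R_u(x)|\le x^s/s!$, the coefficients of $P$ are bounded by a constant times $1+\|g\|_{L^2[0,1]}$. Hence $\omega^*<\infty$. A smooth, compactly supported $g$ shows that $\omega^*>0$.

The dilation $g_h(x)=h^sg(x/h)$ preserves $\mathcal G^*$. It multiplies $g^{(\nu)}(0)$ by $h^{s-\nu}$ and $\|g\|$ by $h^{s+1/2}$. Therefore
$$\sup_{g\in\mathcal G^*,\,\|g\|\le\delta}g^{(\nu)}(0)=\omega^*\delta^r,\qquad \max_{\delta>0}\{\omega^*\delta^r-\delta\sqrt V\}=\Lambda^*V^{-\gamma}.\tag{5}$$
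For a kernel $k$ and $g\in\mathcal G^*$ we have $g^{(\nu)}(0)\le\mathfrak B(k)+\|k\|\|g\|$. By (5), $I(k)\ge\Lambda^*$.

For $1\le L\le\infty$ let
$$v_L=\sup_{g\in\mathcal G^*}\Big\{g^{(\nu)}(0)-\tfrac12\int_0^Lg^2\Big\}.$$
On any sequence with objective bounded below, the coefficients of $P$ are bounded. Along a subsequence they converge and $u$ converges weak-$*$, so $g$ converges weakly in $L^2$ on every bounded interval. By lower semicontinuity, each $v_L$ is attained and $v_L\downarrow v_\infty=\max_\delta\{\omega^*\delta^r-\delta^2/2\}$. A dilation of the maximizer for $L=\infty$ attains $\omega^*$ and has norm one.

For finite $L$, let $k_L$ be the maximizer restricted to $[0,L]$. The first-order condition is
$$g^{(\nu)}(0)-\int k_Lg\le v_L-\tfrac12\|k_L\|^2\qquad\text{for all }g\in\mathcal G^*.$$
Applied to all multiples of the polynomials allowed as $P$, it shows that $k_L$ is a kernel. It also gives $\mathfrak B(k_L)+\mathfrak V(k_L)/2\le v_L$. By (5), $\Lambda^*V^{-\gamma}+V/2\ge v_\infty$ for all $V$. Hence
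$$0\le I(k_L)-\Lambda^*\le(2v_1)^\gamma(v_L-v_\infty)\to0 .$$

Finally, write the function attaining $\omega^{bc}$ as $g=cx^s/s!+\tilde g$ with $\tilde g\in\mathcal G$. If $|c|>1$ then $|g(x)|\to\infty$, which is impossible in $L^2$. Thus $|c|\le1$ and $g/2\in\mathcal G$. Now (5) gives $\omega^{bc}\le2^{1-r}\omega$, that is, $\kappa\le2$. The inclusion $\mathcal G\subset\mathcal G^{bc}$ gives $\kappa\ge1$. ∎

### A.2 Proof of Theorem 1

*A two-point bound.* Let $w_\pm\propto\sigma_\pm^{2\gamma/(\gamma+1)}$ with $w_++w_-=1$. Fix $\delta>0$ and $g\in\mathcal G^{bc}$ with $\|g\|=1$. Define $h_\pm$ by
$$nM^2fh_\pm^{2s+1}/\sigma_\pm^2=w_\pm\delta^2 .$$
Given $\mu$, obtain $\mu_n$ by adding the dilation $g_{h_\pm}$ to its component $g_\pm$. Substitution gives
$$n^{r/2}\{\tau(\mu_n)-\tau(\mu)\}=\Omega,\qquad \Omega=D^{1-r}g^{(\nu)}(0)\,\delta^r .$$

Conditionally on the design, the log likelihood ratio is $\mathcal N(-\delta_n^2/2,\delta_n^2)$ under $\mu$ and $\mathcal N(\delta_n^2/2,\delta_n^2)$ under $\mu_n$. Here $\delta_n^2=\sum_i(\mu_n-\mu)^2(X_i)/\sigma^2(X_i)$.

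By dominated convergence, $\mathbb E[\delta_n^2]\to\delta^2$. If $g^2$ is truncated at a fixed level, the variance of the sum is $O(h_\pm^{2s})$. The mean of the omitted part is uniformly small when the level is large. Hence $\delta_n^2\to_p\delta^2$. The Neyman–Pearson lemma now gives
$$\liminf_n\mathbb P_\mu[E_n\le x+\Omega]\ge\pi\quad\Longrightarrow\quad\liminf_n\mathbb P_{\mu_n}[E_n\le x]\ge\Phi(\Phi^{-1}(\pi)-\delta),\tag{6}$$
because the two events are the same set of samples.

Let $g$ attain $\omega^{bc}$, with $c$ as in A.1. Define $\mu_0$ by $g_\pm=-cx^s/s!$. Then $\mu_0$ and its perturbations $\mu_n$ lie in $\mathcal F(M)$.

*(Q).* Apply (6) at $\mu_0$ with $x=-\Omega$, $\pi=1/2$ and $\delta<q$. Since $\Phi(-\delta)>\beta$, we get $\rho_\beta\ge D^{1-r}\omega^{bc}\delta^r$. Let $\delta\uparrow q$ and use $\omega^{bc}=\kappa^{1-r}\omega$.

For the unrestricted bound, take $\mu=0$ and let $g$ attain $\omega$. One of $\mathbb P_0[E_n\le0]$ and $\mathbb P_0[E_n\ge0]$ is at least $1/2$ infinitely often. Apply the same argument along that subsequence, with $g$ or $-g$ respectively.

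*(B).* By (6), the limit inferior in (1) is at least $\Phi((x+\Omega-\delta\sqrt V)/\sqrt V)$. Choose $\delta$ to maximize $\Omega-\delta\sqrt V$. By (5), the maximum is $B$.

*(F).* We first truncate $g$. The translates $g(\cdot+T)$ tend to zero in $L^2[0,1]$ and have bounded $s$-th derivatives. By the Arzelà–Ascoli theorem they tend to zero in $C^p[0,1]$. Multiply $g$ by a translate of a fixed smooth cutoff that decreases from one to zero on $[T,T+1]$. Because $0\in[c-1,c+1]$, the $s$-th derivative of the product lies within $o(1)$ of this interval. After rescaling, we obtain compactly supported functions $\bar g$ with
$$\|\bar g\|=1,\qquad |\bar g^{(s)}-\bar c|\le1\ \text{ for some }|\bar c|\le1,\qquad \bar g^{(\nu)}(0)\to\omega^{bc}.$$

Metrize $\mathcal F(M)$ by the coefficients of $P_\pm$ and the $L^1[0,1]$ distance between the functions $u_\pm$. This space is complete. Enumerate the rationals as $x_1,x_2,\dots$. Let $U_m$ be the set of $\mu$ for which some $n\ge m$ satisfies
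$$\mathbb P_\mu[E_n<x_j]>\Phi((x_j+B)/\sqrt V)-1/m\qquad\text{for all }j\le m.$$
The set $U_m$ is open, since $\tau$ is continuous and, for each $n$, $\mathbb P_\mu$ is continuous in total variation.

It is also dense. Choose $\bar g$ with $\bar g^{(\nu)}(0)$ close enough to $\omega^{bc}$. Given $\mu$, set $u_\pm=-\bar c$ on a short interval $[0,\epsilon]$. The hypothesis gives a normal limit at this modified function. Its perturbations by $\bar g_{h_\pm}$ converge to it and lie in $\mathcal F(M)$ for large $n$. By (6), they eventually lie in $U_m$.

By Baire's theorem, $\bigcap_mU_m$ is nonempty. Each of its elements satisfies (1) along a subsequence. ∎

### A.3 Proof of Theorem 2

Let $k$ be supported in $[0,L]$. Put $m=s$ if $k$ is corrected and $m=p$ otherwise. On the right of the cutoff use $\sum_ia_iY_i$, where
$$a_i=\frac{(k+Q_n)(X_i/h_+)}{nfh_+^{1+\nu}}\,\mathbf 1(0\le X_i\le Lh_+),\qquad \frac{n^r\sigma_+^2\mathfrak V(k)}{nfh_+^{1+2\nu}}=w_+V .$$
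Here $Q_n$ is the polynomial of degree at most $m$ that makes $\sum_ia_iX_i^j=\nu!\,\mathbf 1(j=\nu)$ for $j\le m$. By the law of large numbers, it exists with probability approaching one and its coefficients are $o_p(1)$. Treat the left side symmetrically.

Let $B_n(\mu)$ be the normalized conditional bias and $Z_n$ the remainder. Then $Z_n$ is conditionally normal, with variance tending in probability to $V$. This proves (D).

The worst-case conditional bias on the right is
$$M\int_0^\infty\Big|\sum_ia_i\frac{(X_i-t)_+^p}{p!}\Big|dt\quad\text{(Hölder)},\qquad M\sum_i|a_i|\frac{X_i^s}{s!}\quad\text{(Taylor)}.$$
After rescaling by $h_+$ and removing $Q_n$, the sums have variance $O(1/(nh_+))$, uniformly in $t$. Each expression therefore equals $Mh_+^{s-\nu}\{\mathfrak B(k)+o_p(1)\}$. Adding the two sides and normalizing gives
$$MI(k)\sum_\pm\Big(\frac{\sigma_\pm^2}{fw_\pm V}\Big)^\gamma=\frac{D\,I(k)}{V^\gamma}.$$
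If $k$ is corrected and $\mu$ is smooth, its Taylor remainder of order $s$ is $o(|x|^s)$, so $B_n(\mu)\to_p0$. The same calculations cover local polynomial weights, for which $Q_n$ is multiplied by $K$.

By Lemma 1, $I(k)$ can approach $\Lambda^*$. This proves sharpness of (1). Also $\rho_\beta\le DI(k)V^{-\gamma}+q\sqrt V$, and the infimum of the right side over $k$ and $V$ is $D^{1-r}\omega^*q^r$. ∎

### A.4 Proof of Theorem 3

Upper bounds come from kernels, by Lemma 1. Lower bounds come from (5): if $g/N\in\mathcal G^*$, then
$$\Lambda^*\ge(1-r)r^{2\gamma}\,\frac{|g^{(\nu)}(0)|^{2\gamma+1}}{N\|g\|^{2\gamma}}.\tag{7}$$
In the Hölder class we may take $N=\sup|g^{(s)}|$ for $\Lambda$, and half the oscillation of $g^{(s)}$ for $\Lambda^{bc}$.

*Bounds on $\Lambda$.* For $\nu=0$, formula (3) gives the upper bounds in Table 1. For $\nu=1$ we use:

- $p=1$: $\psi=(1-t)_+^3(1+3t)$, with $\mathfrak B=2/5$ and $\mathfrak V=96/5$;
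- $p=2$: $\psi=-t(1-t)_+^4(1+4t)$, with $\mathfrak B=1/14$ and $\mathfrak V=1920/7$.

For the lower bounds with $p=1$, take $g=(1-x)_+^2-\frac12(1+b-x)_+^2$. Then $N=1$ and $\|g\|^2=(1+b)^5/20-b/2-b^2/3$. Use (7) with $b=0.19$ for $\nu=0$, and $b=0.26$ for $\nu=1$. The result for $\nu=0$ agrees with the constant in Gao (2018).

*The case $p=0$.* Take $g=(1-x)_+$ and $N=1/2$. Then (7) gives $\Lambda^{bc}\ge8/9$. Together with $\Lambda\le4/9$ and $\kappa\le2$, this determines both constants.

*The case $p=1$.* Let
$$\varphi(t)=(1-t)(L-t)_+^3-A(1-t)_+^4,\qquad G=\varphi'',\qquad N=12A,$$
with the following values.

| | $L$ | $A$ | Condition at zero | $d=\varphi^{(1-\nu)}(0)$ | $a=\lvert G^{(\nu)}(0)\rvert$ |
|---|---|---|---|---|---|
| $\nu=0$ | $4$ | $64$ | $\varphi(0)=0$ | $144$ | $648$ |
| $\nu=1$ | $2+\sqrt7$ | $L^2(L+3)/4$ | $\varphi'(0)=0$ | $3L^2(L-1)/4$ | $6(L-1)(L^2+4L+1)$ |

In both cases $\int\varphi=L^4/4-L^5/20-A/5=0$. Hence $k=(-1)^{1-\nu}G/d$ is a corrected kernel. Since $A\le L^3$, $\varphi$ is nonnegative on $[0,1]$ and nonpositive on $[1,L]$. Thus $\int|\varphi|=(L-1)^5/10$.

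The second derivative $G''$ equals $24(1-A)$ on $(0,1)$ and $24$ on $(1,L)$. Two integrations by parts give $\|G\|^2=ad-N\int|\varphi|$.

Substitution shows that $N\int|\varphi|=(1-r)ad$. For $\nu=1$ this is the identity $(L+3)(L-1)^3=9(L^2+4L+1)$, whose two sides differ by $(L^2-4L-3)(L+2)^2=0$. Therefore $\|G\|^2=rad$ and
$$\Lambda^{bc}\le I(k)=(1-r)\frac aN\Big(\frac{ra}d\Big)^\gamma .\tag{8}$$
This equals $2.187$ for $\nu=0$. Its cube is $7.9341\ldots$ for $\nu=1$.

For the lower bound we must extend $G$, because $G(L)=0$ but $G'(L-)=v:=6(L-1)$. Continue it past $L$ with second derivative $24(1-A)$ until the slope is $-v/\sqrt A$. Then use second derivative $24$ until the slope is zero. The net change in value is
$$\frac{v^2-v^2/A}{48(A-1)}-\frac{v^2/A}{48}=0,$$
so the function can be continued by zero. The resulting $g$ satisfies $g/N\in\mathcal G^{bc}$.

The added piece has height $v^2/(48(A-1))$ and length $v/(24(\sqrt A-1))$. Its contribution $\Delta$ to the squared norm is therefore:

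- below $0.0013$ for $\nu=0$, where $\|G\|^2=74649.6$;
- below $0.011$ for $\nu=1$, where $\|G\|^2>21256$.

By (7) and (8), $\Lambda^{bc}\ge I(k)(1+\Delta/\|G\|^2)^{-\gamma}$. This gives the stated intervals.

*The case $p=2$.* With $y=x-3$, let
$$g(x)=\begin{cases}243(1-x)_+^3+11y^3+26y^2+12y,&0\le x\le3,\\[2pt] \frac{13125}{61}(0.08-y)_+^3-\frac{430}9(1.2-y)_+^3+\frac{29760}{793}(1.3-y)_+^3,&x\ge3.\end{cases}$$
At $x=3$ both expressions give $(g,g',g'')=(0,12,52)$. Also $-232\le g'''/6\le11$, so $N=729$.

Integration gives $\int_0^3g^2=15552/7$ and $\int_0^{1/6}g^2>1813.77$. On $[3,4.3]$ we have $0\le g\le3$, so $\int_3^\infty g^2<12$.

For $\nu=0$, use (7) with $g(0)=144$ to get $\Lambda^{bc}\ge8.95$. The upper bound is $I(k^\circ)<9.10$, from Theorem 4. For $\nu=1$, use $g(\cdot+1/6)$. Its slope at zero is $-1130/3$ and its squared norm is below $420$. This gives $(\Lambda^{bc})^3\ge132$. The last three columns of Table 1 follow from the bounds on $\Lambda$ and $\Lambda^{bc}$.

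*(T).* Suppose $\kappa=1$. Then the maximizer $g$ of $g^{(\nu)}(0)-\|g\|^2/2$ over $\mathcal G$ also maximizes over $\mathcal G^{bc}$. Optimizing over $u$ pointwise shows that
$$g=\operatorname{sign}(P)\,(|P|-x^s/s!)_+\quad\text{a.e.},\qquad \deg P\le p.$$
So $g$ has at most $p$ sign changes.

Replace $P$ by $P+\epsilon Q$ with $\deg Q\le s$. For small $\epsilon$, the resulting functions have a common bounded support. Differentiating the objective at $\epsilon=0$ gives $\int gQ=Q^{(\nu)}(0)$. Thus $g\ne0$ is orthogonal to the $s$ powers $x^j$ with $j\le s$ and $j\neq\nu$. By Descartes' rule these form a Chebyshev system on $(0,\infty)$. Hence $g$ has at least $s=p+1$ sign changes, a contradiction. ∎

### A.5 Proof of Theorem 4

A corrected kernel is orthogonal to $x,\dots,x^s$, so it has at least $s$ sign changes. Each $k_K$ therefore has exactly $s$.

Write $\Pi_z(x)=\prod_{i=1}^s(z_i-x)$. Let $\mathcal K_T$ be the set of $k\in L^2[0,T]$ that satisfy the moment conditions of a corrected kernel and have $k\Pi_z\ge0$ for some $z\in[0,T]^s$. Since $\int k_K\Pi_z=\prod_iz_i$, each dilation of each $k_K$ lies in $\mathcal K_T$ for large $T$.

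The set $\mathcal K_T$ is weakly sequentially closed, by compactness of $[0,T]^s$. Hence the convex, continuous and coercive functional $J=\mathfrak V/2+\mathfrak B$ has a minimizer $k$ on $\mathcal K_T$. Its value stays bounded as $T\to\infty$. Let $L\le T$ be the right end of the support of $k$.

**Step 1: $\psi$ has exactly one zero $\xi$ in $(0,L)$, and changes sign there.** We have $\psi^{(j)}(0)=0$ for $j\le s-2$, $|\psi^{(s-1)}(0)|=1$, and $\psi^{(j)}(L)=0$ for $j\le s-1$.

Suppose $\{\psi\ne0\}$ has at least $m$ components. Then $\psi'$ changes sign in each. By repeated use of Rolle's theorem, $k$ has at least $m+s-2$ sign changes, so $m\le2$. Since $\int\psi=0$, there are exactly two components, with opposite signs. The first starts at $0$ and the second ends at $L$.

If an interval separated them, Rolle's theorem would give $s$ sign changes of $k$ in the second and $s-1\ge1$ in the first. That is too many.

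**Step 2: $k$ is a spline with one knot.** Fix $z$ with $k\Pi_z\ge0$. Then $k$ minimizes $J$ over the convex cone $C_z=\{\tilde k:\tilde k\Pi_z\ge0\}$, subject to the moment conditions.

The cone contains $k+|k|Q$ for all small polynomials $Q$ of degree at most $s$. The moments of these functions fill a neighborhood of the required vector. Lagrange multipliers therefore exist, and they form a polynomial $P$ of degree at most $s$.

The subgradients of $\mathfrak B$ at $k$ are the functions $R_u$ with $|u|\le1$ and $u=\operatorname{sign}\psi$ where $\psi\neq0$. For one such $u$, the optimality condition says that $k$ is the projection of $g=P-R_u$ on $C_z$:
$$k=g\,\mathbf 1(g\Pi_z>0)\quad\text{a.e. on }[0,T].\tag{9}$$

By Step 1, $g$ is a $C^{s-1}$ spline of degree $s$ on $[0,L]$, with the single knot $\xi$. So it has at most $s+1$ sign changes there. It does not depend on the choice of $z$ there, because $u$ is determined on $[0,L]$ and (9) then determines $P$. Also $\mathfrak V=\int kg=g(0)-\mathfrak B$, so
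$$g(0)=\mathfrak V+\mathfrak B>0.\tag{10}$$

Order the $z_i$ increasingly. They divide $[0,T]$ into $s+1$ blocks. Let $[a_i,b_i]$, $i=0,\dots,s$, be the convex hull of the support of $k$ in block $i$.

- By (9) and (10), $a_0=0$.
- On $[a_i,b_i]$ we have $g\Pi_z\ge0$. Otherwise $g$ would have at least $s+2$ sign changes.
- On $(b_{i-1},a_i)$ we have $g=0$. Indeed, both $z_i=b_{i-1}$ and $z_i=a_i$ are admissible, and (9) gives $g\Pi_z\le0$ there for both choices.

Hence $k=g$ on $[0,L]$. If $L<T$, then (9) and continuity also give $g(L)=0$.

**Step 3: $L<T$ for large $T$.** Put $\Psi(t)=\int_0^t\psi$. On $[0,L]$,
$$\Psi(t)=Q(t)-A(\xi-t)_+^{2s+1},\qquad |\Psi|\le|\Psi(\xi)|=\mathfrak B/2,$$
for a constant $A$ and a polynomial $Q$ of degree at most $2s+1$.

Suppose $L=T$ along a sequence $T\to\infty$. Markov's polynomial inequality on $[0,\xi]$, with $|\Psi^{(s)}(0)|=1$, shows that $\xi$ is bounded. The same inequality on $[\xi,T]$ shows that all derivatives of $Q$ of positive order tend to zero at $\xi$. Thus $Q(0)=\Psi(\xi)+o(1)$ and $Q'(0)=o(1)$.

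The condition $\Psi'(0)=0$ gives $A\xi^{2s}\to0$. The condition $\Psi(0)=0$ then gives $\Psi(\xi)\to0$. So $\mathfrak B\to0$ with $\mathfrak V$ bounded, which contradicts Lemma 1.

**Step 4: $k$ is a dilation of $k^\circ$.** Take $T$ large, rescale so that $L=1$, and call the knot $\theta$. By Steps 2 and 3, $Q$ has a zero of order at least $s+2$ at one. It is therefore a combination of $t^j(1-t)^{2s+1-j}$ with $j\le s-1$.

Expand $(\theta-t)^{2s+1}=[\theta(1-t)-(1-\theta)t]^{2s+1}$. Since $\Psi(t)=O(t^s)$ at zero, $Q$ must be $A$ times the first $s$ terms of this expansion. Hence $\Psi=AF$, with $F$ of the form (2).

The remaining condition, $F'(\theta)=0$, reads
$$\sum_{j=0}^{s-1}(-1)^j\binom{2s+1}j\{j-(2s+1)\theta\}=0 .$$
The identity $\sum_{j\le m}(-1)^j\binom \ell j=(-1)^m\binom{\ell-1}m$ gives
$$\theta=\binom{2s-1}{s-2}\Big/\binom{2s}{s-1}=\frac{s-1}{2s}.$$

**Step 5: the constant.** Changing the bandwidth by the factor $h$ turns $J$ into $\mathfrak V/(2h)+\mathfrak Bh^s$. This is convex in $h$, and its minimum is a fixed multiple of $I^{1/(s+1)}$. Because $L<T$, the minimizer $k$ is at its best bandwidth. Any given $k_K$, at its own best bandwidth, lies in $\mathcal K_T$ for large $T$. Therefore $I(k_K)\ge I(k^\circ)$.

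Stationarity in $h$ gives $\mathfrak V(k)=2s\mathfrak B(k)$. By (10), $\mathfrak V(k)=2s\,k(0)/(2s+1)$, and this relation is preserved by dilation. From (2),
$$|F(\theta)|=\binom{2s}{s-1}[\theta(1-\theta)]^{2s+1},$$
$$F(t)=\pm\binom{2s+1}s\theta^{s+1}(1-\theta)^s\,t^s\Big\{1-\frac{s(s+1)}{s-1}t+O(t^2)\Big\}\quad\text{as }t\to0.$$
It follows that $k^\circ(0)=s(s+1)^2/(s-1)$, and
$$\mathfrak V(k^\circ)=\frac{2s^2(s+1)^2}{(2s+1)(s-1)},\qquad \mathfrak B(k^\circ)=\frac{2|F(\theta)|}{|F^{(s)}(0)|}=\frac{(s+1)[\theta(1-\theta)]^s}{(2s+1)\,s!}.$$
Computing $\mathfrak B\mathfrak V^s$ proves (LB).

**Step 6: the kernel $K^\circ$.** The function $k^\circ$ is positive at zero, has $s$ sign changes in $(0,1)$, and vanishes at one. A further zero in $[0,1)$, or a multiple one, would give $(k^\circ)^{(s-1)}$ three distinct zeros, by Rolle's theorem.

That derivative is continuous and has two linear pieces. Neither slope is zero, because all terms of the expansion in Step 4 have leading coefficients of the same sign. So it has at most two zeros.

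Hence $K^\circ$ is bounded, and is positive and continuous on $(-1,1)$. Finally, $k^\circ=K^\circ\Pi_z$ satisfies the moment conditions, so it equals $k_{K^\circ}$. ∎
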